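# Exact Separation Thresholds for Global Minima of Two-layer Neural Networks at Overparameterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** For two-layer networks with a generic analytic activation, Luo, Zhang and Zhang showed that almost every point on a branch of perfect global minima is separated from the imperfect ones once the sample size reaches the codimension of the branch. In every input dimension $d\ge2$ we determine the exact threshold, point by point. We show that: (i) it is the dimension of a semialgebraic cone built from the output weights, independently of the activation; (ii) it equals the codimension almost everywhere on one open part of each branch, while on another it is bounded independently of how often neurons are duplicated; and (iii) a count of sign changes gives the exact order of degeneracy of the loss and the worst-case rate of gradient flow.

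**Keywords:** neural networks, global minima, separation threshold, real analytic functions, gradient flow

## 1 Introduction

A network that is wider than its target represents that target in many ways. These *perfect* global minima form finitely many affine branches [8, 18]. When the samples are fewer than the parameters, the loss usually has further zeros, which fit the data but represent other functions. Gradient flow recovers the target from a whole neighborhood of a perfect minimum exactly when these imperfect zeros do not accumulate there. Such a minimum is called *separated*.

Luo, Zhang and Zhang [12] proved that a branch is separated almost everywhere once the number of generic samples reaches its codimension. For a target of width $m_0$ and a model of width $m$ whose neurons all copy target neurons, this number is $m_0+md$. Their negative result stops at the rank of the Hessian, here $m_0(d+1)$. The gap grows linearly with the width.

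In this paper we find the least sample size at which almost every sample separates a given minimum. It depends on the output weights. If every neuron has the sign of the target neuron it copies, then $m_0\binom{d+2}{2}$ generic samples suffice at every width, and $m_0(d+2)$ suffice with positive probability. If the partial sums of the weights can be made to alternate in sign, the bound of [12] cannot be lowered at all. We also replace the Morse–Bott dichotomy of [12] by an exact order of vanishing, and deduce sharp rates for gradient flow.

Later work studied the thresholds of [12] experimentally [24] and determined the sample size for recovery by the linearized model [23]. General identifiability theorems [2, 19] need more samples than parameters, and the stable sampling theorem of [9] concerns parameters without duplicated neurons. Width-independent thresholds are known for quadratic activations [13, 17], where positive semidefiniteness helps as it does in phase retrieval [6]. The same mechanism appears locally in our same-sign case. Polynomial slowdown from overparameterization is known for soft committee machines [16], a ReLU neuron [22] and matrix sensing [21].

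The proofs face two difficulties. The first is that the order of cancellation among colliding neurons is not known in advance. We normalize by moments, following an idea from the theory of finite mixtures [10, 11, 20]. The second is that a lower bound on the threshold requires *real* imperfect minima, which a dimension count does not supply. For this we prove a Bertini-type statement for real analytic functions. Its counting step follows the auxiliary polynomial method, as used in [5, 15].

Section 2 states the results. Section 3 prepares the tools. Section 4 treats the loss landscape and Section 5 treats gradient flow. Section 6 discusses what remains open.

## 2 A Glance at this Paper

### 2.1 Notations and Assumptions

We work in the setting of [12], with $d\ge2$.

**Assumption 2.1 (generic activation).** The function $\sigma:\mathbb R\to\mathbb R$ is real analytic. Its Taylor coefficients $c_k$ at $0$ are nonzero for $k=0$, for infinitely many even $k$ and for infinitely many odd $k$.

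**Assumption 2.2 (finite-feature setting).** For $m\ge m_0\ge1$, the model and the target are
$$g(\theta,x)=\sum_{k=1}^m a_k\sigma(w_k\cdot x),\qquad f^*(x)=\sum_{l=1}^{m_0}\bar a_l\sigma(\bar w_l\cdot x),$$
where $\theta=(a_k,w_k)_{k=1}^m$, each $\bar a_l\neq0$, and the $\bar w_l\in\mathbb R^d$ are distinct and nonzero.

For inputs $X=(x_1,\dots,x_n)$ put
$$F(\theta)=\big(g(\theta,x_i)-f^*(x_i)\big)_{i=1}^n,\qquad R=|F|^2,\qquad Q^*=\{\theta:g(\theta,\cdot)=f^*\}.$$
We say that $X$ *separates* $\theta^*\in Q^*$ if $R^{-1}\{0\}$ and $Q^*$ coincide near $\theta^*$. A gradient flow is a solution of $\dot\gamma=-\nabla R(\gamma)$. The symbols $\lesssim$ and $\asymp$ hide positive constants.

Throughout, $\theta^*\in Q^*$ has all $w_k^*\ne0$. This omits a null subset of each branch, as does the definition of separating inputs in [12].

Let $u_1,\dots,u_r$ be the distinct values of the $w_k^*$, and call $I_l=\{k:w_k^*=u_l\}$ a *cluster*. Distinct neurons are linearly independent [12, Corollary 3.1]. We may therefore number the clusters so that $u_l=\bar w_l$ for $l\le m_0$, and then $\sum_{k\in I_l}a_k^*=\bar a_l$, where $\bar a_l:=0$ for $l>m_0$.

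The *weight list* $b^l=(b_0,\dots,b_{s_l})$ of a cluster consists of the $a_k^*$ with $k\in I_l$, preceded by $b_0=-\bar a_l$ if $l\le m_0$. Every weight list sums to zero. The *branch* of $\theta^*$ consists of the points of $Q^*$ with the same numbered clusters. It is open and dense in an affine space $Q$ of codimension
$$N^+=\sum_{l=1}^r(1+s_ld)=r+(m+m_0-r)d.$$
This is the threshold of [12].

Let $\mathcal P_s$ be the space of polynomials on $\mathbb R^d$ of degree at most $s$. We write $P_j$ for the homogeneous part of degree $j$ of $P$.

**Definition 2.1 (moment cone).** For $b\in\mathbb R^{s+1}$ and $v\in(\mathbb R^d)^{s+1}$ let
$$\mathsf M(b,v)=\sum_{j=0}^s\sum_{i=0}^s b_i(v_i\cdot x)^j\in\mathcal P_s.$$
For a list $b$ with sum zero, $C(b)$ is the set of limits of $\lambda\mathsf M(b',v)$ along sequences with $\lambda\ge0$, $b'\to b$ and $v\to0$. It is a closed semialgebraic cone. We put
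$$C(\theta^*)=\prod_{l=1}^rC(b^l),\qquad N(\theta^*)=\dim C(\theta^*).$$

**Definition 2.2 (oscillation index).** A list $b=(b_0,\dots,b_s)$ with sum zero is *non-resonant* if no nonempty proper sublist has sum zero. For each ordering of such a list, count the maximal runs of constant sign among its $s$ proper partial sums. The largest count is the *oscillation index* $\kappa(b)\le s$.

We call $b$ *alternating* if $\kappa(b)=s$. We call it *coherent* if $s=0$, or if one entry has sign opposite to all the others. A point $\theta^*$ is non-resonant, alternating or coherent if all its weight lists are.

### 2.2 The Threshold Problem

**Example.** Let $d=2$, $\sigma=\exp$, $f^*(x)=e^{\bar w\cdot x}$ and $m\ge3$. Consider the branch on which all $w_k=\bar w$ and $\sum_ka_k=1$. By [12], three generic samples do not separate it, while $2m+1$ separate it almost everywhere. Moreover, $R$ is not Morse–Bott along it. This leaves three questions.

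- (a) What is the least sample size that separates a given point almost surely?
- (b) Must that number grow with the width?
- (c) How degenerate is $R$, and how fast does gradient flow converge?

### 2.3 Main Results

**Theorem 2.1 (exact separation threshold).** *For every $\theta^*$ as above, the following hold.*

- *(a) If $n\ge N(\theta^*)$, every $X$ in an open set of full measure separates $\theta^*$.*
- *(b) If $n<N(\theta^*)$, there is a nonempty open set of $X$ that do not separate $\theta^*$.*

Separation is equivalent to recovery stability [12, proof of Theorem 5.4], so $N(\theta^*)$ is also the exact threshold for that property. To evaluate it, set $N^-=\sum_lD(s_l)$, where $D(0)=1$ and
$$D(s)=1+sd-\binom{s-1}{2}\quad(1\le s\le d+1),\qquad D(s)=\binom{d+2}{2}\quad(s\ge d+1).$$
We have $N^-<N^+$ exactly when some $s_l\ge3$.

**Theorem 2.2 (value of the threshold).**

- *(a) At every non-resonant point,*
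$$\sum_l\max\{D(s_l),\,1+\kappa(b^l)d\}\le N(\theta^*)\le\sum_l\binom{d+\kappa(b^l)}{d}.$$
- *(b) At every coherent point, $N(\theta^*)=N^-$.*
- *(c) At almost every point of a branch, $N(\theta^*)\le N^+$. Equality holds at almost every alternating point.*

*The coherent points and the alternating points each form a nonempty open subset of every branch.*

Let $Q_{[p]}$ be the set of non-resonant points with $r=m_0$ such that, in each cluster, at most $p$ neurons have $a_k^*\bar a_l<0$.

**Theorem 2.3 (separation at every width).**

- *(a) If $n\ge m_0\binom{d+2p+2}{d}$, almost every $X$ separates all points of $Q_{[p]}$, for all $m$ at once.*
- *(b) For $n=m_0(d+2)$, every $X$ in some nonempty open set separates all points of $Q_{[0]}$, for all $m$ at once.*
- *(c) If $m>m_0$ and $n\le m_0(d+1)$, almost every $X$ separates no point of $Q_{[0]}$.*

Part (c) is contained in [12]. We include it to show how little room is left in (b).

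**Theorem 2.4 (degeneracy and gradient flow).** *Let $\theta^*$ be non-resonant, $\kappa=\max_l\kappa(b^l)$ and $n\ge N(\theta^*)$. For almost every $X$ the following hold.*

- *(a) Near $\theta^*$ we have $R\gtrsim\operatorname{dist}(\cdot,Q^*)^{2\kappa}$, and this fails for every smaller exponent.*
- *(b) Let $\kappa\ge2$. For almost every $q\in Q^*$ near $\theta^*$ and every small neighborhood $U$ of $q$, as $t\to\infty$,*
$$\sup_{\gamma(0)\in U}|\gamma(t)-\gamma(\infty)|\asymp t^{-\frac1{2\kappa-2}},\qquad \sup_{\gamma(0)\in U}R(\gamma(t))\asymp t^{-\frac{\kappa}{\kappa-1}}.$$
- *(c) Let $\kappa\ge2$. Almost every flow starting near $\theta^*$ satisfies $\operatorname{dist}(\gamma(t),Q^*)\gtrsim t^{-1/2}$ as $t\to\infty$. If $\kappa=2$, it satisfies $|\gamma(t)-\gamma(\infty)|\asymp t^{-1/2}$ and $R(\gamma(t))\asymp t^{-2}$.*

The case $\kappa=1$ is the Morse–Bott case of [12]. The failure of linear convergence in the other cases is announced in [12, Theorem 2.2]. The formal version, Theorem 5.3(b) there, takes slow decay as a hypothesis.

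**Example (Continued).** For the branch of Section 2.2 we obtain the following.

| Output weights | Bound of [12] | Exact threshold | Order of $R$ | Worst-case rate of $\gamma$ |
|---|---|---|---|---|
| all $a_k>0$ | $2m+1$ | $6$ | $4$ | $t^{-1/2}$ |
| almost all $a$ near $(2,-2,2,\dots,\pm1)$ | $2m+1$ | $2m+1$ | $2m$ | $t^{-1/(2m-2)}$ |

In the first row, the least sample size that separates with positive probability is $4$.

## 3 Preparing Lemmas and Propositions

We use the following standard facts about semialgebraic sets and maps. They also hold for globally subanalytic ones [3, 7].

- A set is a finite union of connected analytic manifolds of the same class.
- For nonempty $A$ we have $\dim(\overline A\setminus A)<\dim A$. If all fibers of a surjection $A\to B$ have dimension $k$, then $\dim A=\dim B+k$.
- (Curve selection.) Every point of $\overline A$ is the endpoint of an analytic arc otherwise contained in $A$.
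- (Choice and cells.) Every surjection has a section of the same class. Every map is continuous on the cells of some cylindrical decomposition of its domain.

### 3.1 Linear Independence and Moments of Neurons

For a tuple $P=(P^1,\dots,P^r)$ of polynomials, define
$$(\Phi P)(x)=\sum_{l=1}^r\sum_{j\ge0}\frac{\sigma^{(j)}(u_l\cdot x)}{j!}P^l_j(x),\qquad E_XP=\big((\Phi P)(x_i)\big)_{i=1}^n.$$
The first lemma uses the power series argument of [12, Section 3].

**Lemma 3.1 (linear independence).** *If $\alpha_1,\dots,\alpha_r\in\mathbb R$ are distinct and nonzero, the functions $\tau^j\sigma^{(j)}(\alpha_l\tau)$, with $j\ge0$ and $l\le r$, are linearly independent. Consequently $\Phi$ is injective.*

*Proof.* The coefficient of $\tau^k$ in $\tau^j\sigma^{(j)}(\alpha\tau)$ is $c_k\,k(k-1)\cdots(k-j+1)\,\alpha^{k-j}$. A nontrivial relation therefore gives polynomials $q_l$, not all zero, with $\sum_lq_l(k)\alpha_l^k=0$ for infinitely many $k$ of each parity.

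Let $\alpha$ be the largest $|\alpha_l|$ with $q_l\ne0$. Let $q_\pm$ be the polynomials attached to $\pm\alpha$, taken as zero if absent. After division by $\alpha^k$, each of $q_++q_-$ and $q_+-q_-$ tends to zero along an unbounded sequence. Both must vanish, a contradiction.

If $\Phi P=0$, restrict to a line $x=\tau e$ on which the $u_l\cdot e$ are distinct and nonzero. This gives $P_j^l(e)=0$ for a dense set of $e$. ∎

For $\theta$ near $\theta^*$, let $M^l(\theta)=\mathsf M(b',v)$. Here the pairs $(b_i',v_i)$ are the $(a_k,w_k-u_l)$ with $k\in I_l$, preceded by $(-\bar a_l,0)$ if $l\le m_0$. Write $M=(M^1,\dots,M^r)$.

**Lemma 3.2 (moment expansion).** *Uniformly for $x$ in compact sets,*
$$g(\theta,x)-f^*(x)=(\Phi M(\theta))(x)+O\big(|\theta-\theta^*|\,|M(\theta)|\big).\tag{1}$$
*Near $\theta^*$, we have $\theta\in Q^*$ if and only if $M(\theta)=0$.*

*Proof.* Fix $x$ and $l$. Let $\sum_{j\le s_l}p_jz^j$ be the Hermite interpolant of $z\mapsto\sigma(u_l\cdot x+z)$ at the $s_l+1$ nodes $v_i\cdot x$. The contribution of cluster $l$ to $g-f^*$ is exactly
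$$\sum_ib_i'\sigma(u_l\cdot x+v_i\cdot x)=\sum_jp_jM_j^l(\theta)(x).$$
Newton's interpolation formula gives $p_j=\sigma^{(j)}(u_l\cdot x)/j!+O(|\theta-\theta^*|)$. This proves (1), and shows that $M(\theta)=0$ implies $\theta\in Q^*$. The converse follows from (1), because $\sup_{|x|\le1}|(\Phi P)(x)|\gtrsim|P|$ by Lemma 3.1. ∎

### 3.2 Zero Sets of Real Analytic Functions

In this subsection $\Omega\subset\mathbb R^d$ is an open ball and $\mathcal H$ is a finite-dimensional space of analytic functions on $\Omega$. We assume that $\mathcal H$ contains $L=\operatorname{span}\{1,y_1,y_2\}$, where $\nabla y_1$ and $\nabla y_2$ are independent everywhere. Let $A$ be the real algebra generated by $\mathcal H$. It is an integral domain.

**Lemma 3.3 (division).** *Let $h_0\in\mathcal H$, and put $h_\tau=h_0+\tau_0+\tau_1y_1+\tau_2y_2$. For all $\tau$ in some nonempty open subset of $\mathbb R^3$, every $\phi\in\mathcal H$ that vanishes on $Z_\tau=h_\tau^{-1}\{0\}$ belongs to $h_\tau A$.*

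*Proof.* **Step 1: finitely many equations.** The set
$$\Sigma=\{(x,\tau):h_\tau(x)=0,\ \nabla h_\tau(x)\ne0\}$$
is an analytic graph over a nonempty open set of triples $(x,\tau_1,\tau_2)$. Its projection to $\tau$ is a submersion. For $(x,\tau)\in\Sigma$, let $K(x,\tau)$ be the space of $\phi\in\mathcal H$ that vanish on $Z_\tau$ near $x$.

The vector fields $\partial_jh_\tau\,\partial_i-\partial_ih_\tau\,\partial_j$ are affine in $\tau$ and span the tangent spaces of $Z_\tau$ near $x$. By analyticity, $\phi\in K(x,\tau)$ if and only if $(V\phi)(x)=0$ for every product $V$ of these fields, including the empty product.

Choose $(x^0,\tau^0)\in\Sigma$ at which the codimension $\rho$ of $K$ is largest. Choose products $V_1,\dots,V_\rho$ that give independent functionals there, and let $J$ bound their lengths. On a neighborhood $W\subset\Sigma$ of $(x^0,\tau^0)$, the map
$$\pi_{x,\tau}\phi=\big((V_i\phi)(x)\big)_{i\le\rho}$$
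is onto $\mathbb R^\rho$. By maximality of $\rho$, its kernel is $K(x,\tau)$.

Shrink $W$ so that it projects onto a ball $B$ about $\tau^0$, with connected fibers and an analytic section $x(\tau)$. By the identity theorem on each fiber, $K(x,\tau)=K(\tau)$ does not depend on $x$. Hence $\pi_{x,\tau}$ and $\pi_{x(\tau),\tau}$ differ by an invertible matrix that is continuous on $W$.

**Step 2: a vanishing criterion.** Call a polynomial map $\phi:\mathbb R^3\to\mathcal H$ *admissible* if $\phi(\tau)\in K(\tau)$ for all $\tau\in B$. Let $\phi$ be any polynomial map of degree at most $\Delta$, and put $G(\tau)=\pi_{x(\tau),\tau}\phi(\tau)$. We claim that $\phi$ is admissible if all Taylor coefficients of $G$ at $\tau^0$ of order at most $\Delta+J$ vanish.

Fix $x$ with $(x,\tau^0)\in W$. The plane $\Pi_x=\{\tau:h_\tau(x)=0\}$ passes through $\tau^0$. On this plane, $\tau\mapsto\pi_{x,\tau}\phi(\tau)$ is a polynomial of degree at most $\Delta+J$. By Step 1 it is $O(|\tau-\tau^0|^{\Delta+J+1})$, so it is zero. Thus $G$ vanishes on $\Pi_x$ near $\tau^0$.

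The plane $\Pi_x$ has normal $(1,y_1(x),y_2(x))$. The point $x$ ranges over a connected hypersurface, whereas the level sets of $(y_1,y_2)$ have codimension two. So infinitely many distinct planes occur. Each homogeneous Taylor term of $G$ vanishes on all of them, and is therefore zero. This proves the claim.

**Step 3: counting.** Let $H=\dim\mathcal H$. By Step 2, the admissible maps of degree at most $\Delta$ form a space of dimension at least
$$H\binom{\Delta+3}{3}-\rho\binom{\Delta+J+3}{3}.\tag{2}$$
Let $\rho'$ be the largest dimension, over $\tau\in B$, of the space of values at $\tau$ of all admissible maps. On some nonempty open $B'\subset B$ this maximum is attained, and a fixed set of $\rho'$ coordinates is injective on the space of values. These coordinates determine an admissible map on $B'$, hence everywhere. So (2) is at most $\rho'\binom{\Delta+3}{3}$.

Letting $\Delta\to\infty$ gives $\rho'\ge H-\rho=\dim K(\tau)$. Thus, for $\tau\in B'$, every element of $K(\tau)$ is the value of an admissible map.

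**Step 4: division.** The polynomial $h_\tau\in A[\tau]$ is monic of degree one in $\tau_0$. An admissible map can therefore be written as $\phi=h_\tau\psi+\phi_0$, with $\psi\in A[\tau]$ and $\phi_0\in A[\tau_1,\tau_2]$. The remainder $\phi_0$ vanishes on $W$, hence on an open set of triples $(x,\tau_1,\tau_2)$. So $\phi_0=0$, and the lemma holds for $\tau\in B'$. ∎

**Lemma 3.4 (constant quotients).** *For all $h$ outside a finite union of proper subspaces of $\mathcal H$, we have $hA\cap\mathcal H=\mathbb Rh$.*

*Proof.* By Noether normalization, $A$ is finite over a polynomial subring $\mathbb R[z]=\mathbb R[z_1,\dots,z_k]$. Let $\mathbb F$ be a finite Galois extension of $\mathbb R(z)$ containing $A$. Extend the non-archimedean absolute value $\|f\|=2^{\deg f}$ from $\mathbb R(z)$ to $\mathbb F$.

Let $\omega$ be a Galois automorphism. By the ultrametric inequality, $h\mapsto\|\omega h\|$ attains a maximum on $\mathcal H$, and the elements with smaller value form a proper subspace. Take $h$ outside these subspaces, and suppose $h\psi\in\mathcal H$ with $\psi\in A$. Then $\|\omega\psi\|\le1$ for all $\omega$.

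The coefficients of $\prod_\omega(T-\omega\psi)$ lie in $\mathbb R(z)$ and are integral over $\mathbb R[z]$, so they are polynomials. They have absolute value at most $1$, so they are constants. The continuous function $\psi$ thus takes finitely many values on $\Omega$, and is constant. ∎

**Proposition 3.5 (zero sets determine functions).** *Let $S$ be a connected analytic submanifold of $\mathcal H$ that spans $\mathcal H$ and satisfies $S+L=S$. Every subset $S_0\subset S$ of full measure contains some $h\ne0$ such that the only elements of $\mathcal H$ vanishing on $h^{-1}\{0\}$ are the constant multiples of $h$.*

*Proof.* A proper subspace meets $S$ in a null set. We may therefore remove from $S_0$ the origin and the subspaces of Lemma 3.4. By Fubini's theorem there is $h_0\in S$ with $h_\tau\in S_0$ for almost every $\tau$. Choose such a $\tau$ in the open set of Lemma 3.3, and apply both lemmas to $h=h_\tau$. ∎

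### 3.3 Geometry of the Moment Cone

Translating all $v_i$ by $\xi$ changes $\mathsf M(b',v)$ by a linear map that tends to the identity as $\xi\to0$. In Definition 2.1 we may therefore require $v_0=0$. If $b_0\ne0$, we may also require $b_0'=b_0$, by rescaling $b'$ and $\lambda$.

We may always take $\lambda\to\infty$. This is forced for a nonzero limit, and the zero limit is obtained from $(b',v)=(b,0)$.

**Lemma 3.6 (basic properties).**

- *(a) $C(\theta^*)$ is the set of limits of $\lambda M(\theta)$ with $\lambda\ge0$ and $\theta\to\theta^*$.*
- *(b) If $b\ne0$, then $C(b)+\mathcal P_1=C(b)$.*

*Proof.* (a) Every such limit lies in $C(\theta^*)$. Conversely, let $P\in C(\theta^*)$. By the normalizations above and curve selection, each $P^l$ is the limit of $\lambda M^l$ along a continuous path in the parameters of cluster $l$, on which $\lambda\to\infty$. Each path takes every large value of $\lambda$. So the same sequence of values of $\lambda$ can be used for all clusters.

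(b) Choose $i$ with $b_i\ne0$. Add $\alpha/\lambda$ to $b_i'$ and $\xi/(\lambda b_i)$ to $v_i$. This changes $\lambda\mathsf M(b',v)$ by $\alpha+\xi\cdot x+o(1)$. ∎

**Lemma 3.7 (power sums).** *Let $b$ be non-resonant with $s\ge1$, and let $\kappa=\kappa(b)$.*

- *(a) If $z\in\mathbb R^{s+1}$ satisfies $\sum_ib_iz_i^j=0$ for $1\le j\le\kappa$, then all $z_i$ are equal.*
- *(b) There is $z$ with $z_0=0$ such that $\sum_ib_iz_i^j=0$ for $0\le j<\kappa$ and $\sum_ib_iz_i^\kappa\ne0$.*
- *(c) Each sign occurs at least $\kappa/2$ times in $b$.*

*Proof.* Put $\chi(y)=\sum_{z_i\le y}b_i$. Then $\sum_ib_iz_i^j=-j\int y^{j-1}\chi(y)\,dy$ for $j\ge1$. A nonzero step function orthogonal to all polynomials of degree less than $k$ changes sign at least $k$ times, since otherwise one of these polynomials would share its signs.

(a) The function $\chi$ changes sign at most $\kappa-1$ times, so it is zero. By non-resonance, all $z_i$ are equal.

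(b) We adapt Pinkus's proof of the Hobby–Rice theorem [14]. Take an ordering with $\kappa$ runs, and pick one partial sum from each run. The chosen sums $B_1,\dots,B_\kappa$ alternate in sign and cut the list into $\kappa+1$ blocks.

For a unit vector $\xi\in\mathbb R^\kappa$, put $y_0=0$ and $y_i=\xi_1^2+\dots+\xi_i^2$. Let $\chi_\xi$ equal $\operatorname{sign}(\xi_i)|B_i|$ on $(y_{i-1},y_i)$, and zero elsewhere. The map $\xi\mapsto(\int y^j\chi_\xi\,dy)_{0\le j\le\kappa-2}\in\mathbb R^{\kappa-1}$ is continuous and odd. By the Borsuk–Ulam theorem it has a zero.

At this zero, $\chi_\xi$ changes sign at least $\kappa-1$ times, so the $\xi_i$ are nonzero and alternate. Place the blocks at $y_0<\dots<y_\kappa$. Then $\chi=\pm\chi_\xi$, so the power sums of order less than $\kappa$ vanish. They still vanish after translating to $z_0=0$. The next one is nonzero by (a).

(c) Each run begins with an entry of its own sign. The last entry of the list has sign opposite to the last run. These are $\kappa+1$ entries of alternating sign. ∎

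**Proposition 3.8 (dimension of the cone).** *In (a)–(c), let $b$ be non-resonant with $s\ge1$ and $\kappa=\kappa(b)$.*

- *(a) For $b'$ near $b$, $v_0=0$ and $|v|\le1$, we have $|\mathsf M(b',v)|\gtrsim|v|^\kappa$. Moreover $C(b)\subset\mathcal P_\kappa$.*
- *(b) We have $\dim C(b)\ge\max\{1+\kappa d,\ D(s)\}$.*
- *(c) If $b$ is coherent, then $\dim C(b)=D(s)$. If $\eta$ is the common sign of all entries but one, then $C(b)\subset\{P\in\mathcal P_2:\eta P_2\ge0\}$.*
- *(d) The lists with sum zero for which $\dim C(b)>1+sd$ form a semialgebraic set of dimension less than $s$, invariant under positive scaling.*

*Proof.* (a) Let $v_0=0$ and $|v|=1$. Choose $x$ so that the $v_i\cdot x$ are not all equal. By Lemma 3.7(a), some $\mathsf M_j(b,v)$ with $1\le j\le\kappa$ is nonzero. Compactness and homogeneity give the inequality. For $j>\kappa$ it follows that $\mathsf M_j=O(|v|^j)=o(|\mathsf M|)$, which gives the inclusion.

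(b) Take $z$ from Lemma 3.7(b) and put $\beta=\sum_ib_iz_i^\kappa$. Given $\xi_1,\dots,\xi_\kappa\in\mathbb R^d$, let $\xi(y)=\sum_k\xi_ky^k$ and $v_i=\xi(\varepsilon z_i)$. As $\varepsilon\downarrow0$, $\varepsilon^{-\kappa}\mathsf M(b,v)$ tends to a polynomial $P\in C(b)$. Its part $P_j$ is $\beta$ times the coefficient of $y^\kappa$ in $(\xi(y)\cdot x)^j$.

Thus $P_0=0$, $P_\kappa=\beta(\xi_1\cdot x)^\kappa$, and for $1\le j<\kappa$,
$$P_j=\beta j(\xi_1\cdot x)^{j-1}(\xi_{\kappa-j+1}\cdot x)+\text{terms involving only }\xi_1,\dots,\xi_{\kappa-j}.$$
The map $(\xi_k)\mapsto P$ is therefore at most two-to-one where $\xi_1\neq0$. Adding constants by Lemma 3.6(b) gives $\dim C(b)\ge1+\kappa d$.

Next, consider the nondegenerate form $\sum_{i=1}^sb_iz_i^2$ on $\mathbb R^s$. Its value at $(1,\dots,1)$ is $-b_0\ne0$, so it is nondegenerate on the orthogonal hyperplane $\sum_ib_iz_i=0$. Choose an orthogonal basis $z^1,\dots,z^{s-1}$ of this hyperplane on which the form takes values $\eta_k=\pm1$. For $v_0=0$ and $v_i=\varepsilon\sum_kz_i^k\xi_k$ we get
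$$\varepsilon^{-2}\mathsf M(b,v)\to\sum_{k=1}^{s-1}\eta_k(\xi_k\cdot x)^2.$$
Let $\rho=\min\{s-1,d\}$. These limits include all quadratic forms of rank $\rho$ with a certain signature, a set of dimension $\rho d-\binom\rho2$. Adding $\mathcal P_1$ gives dimension $1+d+\rho d-\binom\rho2=D(s)$.

(c) Relabel so that $b_1,\dots,b_s$ have sign $\eta$. By Lemma 3.7(c), $\kappa\le2$. Let $\lambda\mathsf M(b',v)\to P$ with $v_0=0$ and $\lambda\to\infty$. By (a), $P\in\mathcal P_2$ and $\sqrt\lambda\,v$ is bounded. Let $\tilde v$ be a limit point of $\sqrt\lambda\,v$. Then
$$P_2=\sum_{i=1}^sb_i(\tilde v_i\cdot x)^2,\qquad\sum_{i=1}^sb_i\tilde v_i=0,$$
the second identity because $\lambda\mathsf M_1$ is bounded. So $\eta P_2\ge0$, and $P_2$ has rank at most $\rho$. This gives $\dim C(b)\le D(s)$.

(d) The set $\Gamma=\{(b',v,\lambda\mathsf M(b',v)):v_0=0,\ \lambda\ge0\}$ has dimension at most $s+sd+2$. If $b$ has sum zero, then $\mathsf M(b,0)=0$. Hence all triples $(b,0,P)$ with $P\in C(b)\setminus\{0\}$ lie in $\overline\Gamma\setminus\Gamma$, which has dimension at most $s+(1+sd)$. The fiber dimension formula gives the bound. Positive scaling of $b$ does not change $C(b)$. ∎

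## 4 Loss Landscape Near $Q^*$

**Definition 4.1 (transverse inputs).** Let $C$ be a closed cone in a finite-dimensional space of tuples of polynomials. We call $X$ *transverse* to $C$ if $C\cap\ker E_X=\{0\}$.

**Lemma 4.1 (transverse inputs separate).**

- *(a) The inputs transverse to $C$ form an open set. It has full measure if $C$ is semialgebraic and $n\ge\dim C$.*
- *(b) If $X$ is transverse to $C(\theta^*)$, then $R\asymp|M|^2$ near $\theta^*$, and $X$ separates $\theta^*$.*

*Proof.* (a) Openness follows from compactness of the unit sphere of $C$. For the measure we use the dimension reduction of [19], by induction on $\dim C$. A cone of dimension zero is $\{0\}$.

Otherwise, split $C\setminus\{0\}$ into finitely many connected analytic manifolds and pick a point in each. By Lemma 3.1, for almost every $x_1$ the functional $P\mapsto(\Phi P)(x_1)$ is nonzero at all these points. Its kernel then meets $C$ in a cone of smaller dimension. The induction hypothesis and Fubini's theorem finish the proof.

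(b) By (1), $|F|\lesssim|M|$. Suppose $|F|/|M|\to0$ along a sequence tending to $\theta^*$. By (1), any limit point of $M/|M|$ is then a unit vector in $C(\theta^*)\cap\ker E_X$, a contradiction. So $|F|\asymp|M|$, and separation follows from Lemma 3.2. ∎

**Proof of Theorem 2.1.** Part (a) is Lemma 4.1. For (b), write $N=N(\theta^*)$. Removing samples enlarges $R^{-1}\{0\}$, so it suffices to treat $n=N-1$.

**Step 1: a manifold in the cone.** Choose $e\neq0$ orthogonal to $u_1$, and put
$$y_1=\frac{(u_1\cdot x)\,\sigma'(u_1\cdot x)}{\sigma(u_1\cdot x)},\qquad y_2=\frac{(e\cdot x)\,\sigma'(u_1\cdot x)}{\sigma(u_1\cdot x)}.$$
Since $\sigma$ is not a monomial, $z\sigma'(z)/\sigma(z)$ is not constant. So on some ball $\Omega$ the denominator does not vanish, and $\nabla y_1,\nabla y_2$ are independent.

We identify a tuple $P$ with the function $(\Phi P)(x)/\sigma(u_1\cdot x)$ on $\Omega$, as Lemma 3.1 allows. Then $L=\operatorname{span}\{1,y_1,y_2\}$ lies in the space $\mathcal P_1$ of the first cluster. By Lemma 3.6(b), $C(\theta^*)+L=C(\theta^*)$.

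Intersect the cone with a complement of $L$, take a connected analytic piece of top dimension, and add $L$. This gives a connected semialgebraic analytic manifold $S\subset C(\theta^*)$ with $\dim S=N$ and $S+L=S$. Let $\mathcal H$ be its span.

**Step 2: continuous approximation.** By Lemma 3.6(a) and semialgebraic choice, there are semialgebraic maps $\theta(P,\varepsilon)$ and $\lambda(P,\varepsilon)$ on $S\times(0,1)$ such that
$$|\theta-\theta^*|<\varepsilon,\qquad|\lambda M(\theta)-P|<\varepsilon.\tag{3}$$
Take a cylindrical decomposition, with $\varepsilon$ as last coordinate, on whose cells these maps are continuous. Over each base cell in $S$, the lowest cell is a band $0<\varepsilon<\varepsilon_0(P)$ with $\varepsilon_0$ continuous and positive.

Let $S_0$ be the union of the interiors, relative to $S$, of the base cells. It has full measure in $S$. Every point of $S_0$ has a compact neighborhood in $S$ on which $\theta(\cdot,\varepsilon)$ and $\lambda(\cdot,\varepsilon)$ are continuous for all small $\varepsilon$.

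**Step 3: choice of samples.** Take $h\in S_0$ from Proposition 3.5. Let $K$ be a neighborhood of $h$ as in Step 2, with $0\notin K$. On the tangent space $T_hS\subset\mathcal H$, the evaluations at the zeros of $h$ have a common kernel of dimension at most one. We can therefore choose zeros $x_1,\dots,x_{N-1}$ whose evaluations are independent on $T_hS$.

For these inputs $X$, the map $E_X|_S$ is a submersion at $h$, and $E_Xh=0$. Hence there is a continuous map $\iota$ from a closed ball $\{|y|\le\delta\}\subset\mathbb R^{N-1}$ into $K$ with $E_X\iota(y)=y$.

**Step 4: imperfect minima.** For all $X'$ in a neighborhood of $X$, we have $|E_{X'}\iota(y)-y|\le\delta/2$ on this ball. Fix such an $X'$, and let $F'$ be its residual map. Define
$$G_\varepsilon(y)=\lambda(\iota(y),\varepsilon)\,F'\big(\theta(\iota(y),\varepsilon)\big).$$
By (1) and (3), $G_\varepsilon(y)=E_{X'}\iota(y)+O(\varepsilon)$ uniformly in $y$. For small $\varepsilon$, the continuous map $y\mapsto y-G_\varepsilon(y)$ thus sends the ball into itself. By Brouwer's theorem, $G_\varepsilon$ has a zero.

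At this zero $\lambda M(\theta)\ne0$, because it lies within $\varepsilon$ of $K$. Hence $F'(\theta)=0$, and $\theta\notin Q^*$ by Lemma 3.2. Since $|\theta-\theta^*|<\varepsilon$ and $\varepsilon$ is arbitrarily small, $X'$ does not separate $\theta^*$. ∎

**Proof of Theorem 2.2.** A cluster with $s_l=0$ has $C(b^l)=\mathcal P_0$ and contributes $1$ to every sum in the statement. For the other clusters, (a) and (b) follow from Proposition 3.8(a)–(c).

Along a branch, each $b^l$ ranges over the lists with sum zero, subject to $b_0=-\bar a_l$ if $l\le m_0$. The exceptional set of Proposition 3.8(d) is invariant under positive scaling, so it is also null in this slice. Together with (a), this proves (c).

The signs of all proper subsums are locally constant at a non-resonant list. So coherence and alternation are open conditions. Nonzero multiples of $(s,-1,\dots,-1)$ are coherent. Non-resonant lists near a nonzero multiple of the zero-sum list $(1,-2,2,\dots,\pm1)$ are alternating. ∎

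The next lemma, with Lemma 4.1, proves Theorem 2.4(a).

**Lemma 4.2 (order of vanishing).** *Let $\theta^*$ be non-resonant and $\kappa=\max_l\kappa(b^l)$. Near $\theta^*$ we have $|M|\gtrsim\operatorname{dist}(\cdot,Q)^\kappa$, and hence $Q^*=Q$. From every $q\in Q$ near $\theta^*$ there is a ray $\theta_\varepsilon$ with $\operatorname{dist}(\theta_\varepsilon,Q)=\varepsilon$ and $R(\theta_\varepsilon)=O(\varepsilon^{2\kappa})$.*

*Proof.* In cluster $l$ put $\tilde v^l=(v_i-v_0)_i$. The space $Q$ is the common zero set of the affine maps $M_0^l$ and $\tilde v^l$. Hence
$$\operatorname{dist}(\theta,Q)\asymp\sum_l\big(|M_0^l|+|\tilde v^l|\big).$$
By translation, $|M^l|\asymp|\mathsf M(b',\tilde v^l)|$. Proposition 3.8(a) now gives the inequality, and Lemma 3.2 gives $Q^*=Q$ near $\theta^*$.

The point $q$ has the same oscillation indices as $\theta^*$. In a cluster of index $\kappa$, take $z$ from Lemma 3.7(b) and move the $i$-th point by $\varepsilon z_i\xi$, for a fixed $\xi\ne0$. Taylor's formula gives $F=O(\varepsilon^\kappa)$. Scaling $\xi$ makes the distance to $Q$ equal to $\varepsilon$. ∎

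**Proof of Theorem 2.3.** Here $r=m_0$ and $u_l=\bar w_l$, so $\Phi$ does not depend on $m$.

(a) For $\theta^*\in Q_{[p]}$, the sign of $-\bar a_l$ occurs at most $p+1$ times in $b^l$. By Lemma 3.7(c) and Proposition 3.8(a), $C(\theta^*)\subset(\mathcal P_{2p+2})^r$. Apply Lemma 4.1 to this linear space.

(b) Let $\eta_l=\operatorname{sign}\bar a_l$. By Proposition 3.8(c) and Lemma 4.1, it suffices to find one $X$ of size $r(d+2)$ that is transverse to
$$C^+=\{P\in(\mathcal P_2)^r:\eta_lP_2^l\ge0\text{ for all }l\}.$$

We first find $x_1,\dots,x_r$ such that, for $j=1,2$, the $j$-jets of $\Phi P$ at these points determine $P\in(\mathcal P_j)^r$. Choose orthonormal coordinates $x=(\tau,y)\in\mathbb R\times\mathbb R^{d-1}$ in which the first coordinates $\alpha_l$ of the $u_l$ are distinct and nonzero. We take $x_i=(\tau_i,0)$.

Let $P\ne0$, and let $y^\beta$ be a monomial in $y$ of least degree that occurs in $P$. The coefficient of $y^\beta$ in $\Phi P$ is a nontrivial combination of the functions
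$$\tau^i\sigma^{(i+|\beta|)}(\alpha_l\tau),\qquad 0\le i<k:=j-|\beta|+1,\quad l\le r.$$
By Lemma 3.1 they span a space of dimension $kr$. The Wronskian of $k$ independent analytic functions is nonzero almost everywhere. Imposing a zero of order $k$ at each successive generic point therefore lowers the dimension by $k$. For almost every $(\tau_1,\dots,\tau_r)$, no nontrivial combination has such a zero at every $\tau_i$. So the $j$-jets of $\Phi P$ do not all vanish.

Write $h=\Phi P$. By the case $j=2$, the functional $\sum_l\eta_l\operatorname{tr}\nabla^2P_2^l$ is a linear combination of the entries of the $2$-jets of $h$ at the $x_i$. Let $\langle\Gamma_i,\nabla^2h(x_i)\rangle$, with $\Gamma_i$ symmetric, be its second-order terms. Put
$$E_0P=\big(h(x_i),\ \nabla h(x_i),\ \langle\Gamma_i,\nabla^2h(x_i)\rangle\big)_{i\le r}.$$
Suppose $P\in C^+$ and $E_0P=0$. The functional then vanishes, so all $P_2^l=0$. The case $j=1$ gives $P=0$.

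It remains to approximate $E_0$ by point values. For each $i$, write $\Gamma_i=\sum_{k=1}^d\mu_k\zeta_k\zeta_k^{\mathsf T}$ with orthonormal $\zeta_k$, and let $\zeta=\sum_k\mu_k\zeta_k$. Use the $d+2$ samples $x_i$, $x_i+\varepsilon\zeta_k$ and $x_i+\varepsilon^2\zeta$. As $\varepsilon\to0$, difference quotients give $\nabla h(x_i)$, and
$$\frac2{\varepsilon^2}\sum_k\mu_k\big[h(x_i+\varepsilon\zeta_k)-h(x_i)\big]-\frac2{\varepsilon^3}\big[h(x_i+\varepsilon^2\zeta)-h(x_i)\big]\to\langle\Gamma_i,\nabla^2h(x_i)\rangle.$$
The convergence is uniform on the unit sphere of $C^+$. So these samples are transverse to $C^+$ for small $\varepsilon$.

(c) Lemma 4.1(a), applied to $(\mathcal P_1)^r$, shows that $E_X$ maps this space onto $\mathbb R^n$ for almost every $X$. Then $DF$ has rank $n$ at every point of $Q_{[0]}$. Locally, $R^{-1}\{0\}$ has codimension $n$, whereas $Q^*$ has codimension $m_0+md>n$ by Lemma 4.2. ∎

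## 5 Dynamics of Gradient Flow Near $Q^*$

Fix a non-resonant $\theta^*$ with $\kappa\ge2$, and any $X$ transverse to $C(\theta^*)$. The results of this section thus also cover the inputs of Theorem 2.3(b).

We use the following consequence of Łojasiewicz's inequality [1], [12, Theorem 5.2]. Given a neighborhood of a zero of $R$, all flows that start close enough to that zero stay in the neighborhood and converge to a zero of $R$.

For $q\in Q$ near $\theta^*$, the relation $|F|\asymp|M|$ gives $\ker DF(q)=\ker DM(q)$. In the notation of Lemma 4.2, this kernel is cut out by $\delta M_0^l=0$ and $\sum_ib_i'\,\delta\tilde v_i^l=0$ for all $l$. It therefore meets the normal space of $Q$ in a space of constant dimension $d\sum_l\max\{s_l-1,0\}>0$.

Choose an analytic orthonormal frame of the normal space adapted to this kernel. This gives coordinates $(q,\nu)$ with $\nu=(y,z)$, in which
$$|\nu|=\operatorname{dist}(\theta,Q),\qquad F=J(q)y+O(|\nu|^2),\qquad J(q)\text{ is injective}.\tag{4}$$

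**Lemma 5.1 (gradient inequality).** *The inequality*
$$|\nabla R|\gtrsim R^{1-1/(2\kappa)}\tag{5}$$
*holds in a neighborhood of almost every $q\in Q$ near $\theta^*$. If $\kappa=2$, it holds in a neighborhood of $\theta^*$.*

*Proof.* Since $|\nu|\lesssim R^{1/(2\kappa)}$, it suffices to prove
$$2|\nu|\,|\nabla_\nu R|\ge R.\tag{6}$$
For fixed $q$ and small $\nu$, this is the Bochnak–Łojasiewicz inequality [4]. Indeed, otherwise (6) fails along an analytic arc $\nu(s)\to0$. If $R$ and $|\nu|$ vanish to orders $a$ and $b$ on this arc, then $a\ge b$, and
$$\frac{|\nu|\,|\nabla_\nu R|}{R}\ge\frac{|\nu|\,|dR/ds|}{|\nu'|\,R}\to\frac ab\ge1,$$
a contradiction.

Let $\delta(q)>0$ be the largest radius, capped by a fixed small constant, within which (6) holds. The function $\delta$ is globally subanalytic on a small closed ball in $Q$. It is therefore continuous, and locally bounded away from zero, outside a closed null set. This proves the first claim.

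Now let $\kappa=2$. Then $|\nu|^2\lesssim|F|$, and (4) gives $|y|+|z|^2\lesssim|F|$. Write $F=J(q)y+B(q)[z,z]+F_1$, where every Taylor term of $F_1$ is divisible by some $y_i\nu_j$ or by a cubic monomial in $z$.

Let $\Xi=2y\cdot\partial_y+z\cdot\partial_z$. Both $F_1$ and $\Xi F_1$ are $O(|\nu|(|y|+|z|^2))$, so $\Xi F=2F+O(|\nu||F|)$. Near $\theta^*$ this gives $2|\nu||\nabla_\nu R|\ge\Xi R\ge R$. ∎

**Lemma 5.2 (almost every flow is slow).** *For almost every initial value near $\theta^*$, we have $|z(t)|\gtrsim t^{-1/2}$ as $t\to\infty$.*

*Proof.* We have $\dot\theta=-2DF^{\mathsf T}F$ and $DF(\theta)=DF(q)+O(|\nu|)$. By (4), the flow takes the form
$$\dot y=-2J(q)^{\mathsf T}J(q)y+O(|\nu|^2),\qquad(\dot q,\dot z)=O\big(|\nu|(|y|+|z|^2)\big).\tag{7}$$
The remainders are analytic and $O(|\nu|^2)$, so their first derivatives are $O(|\nu|)$. For a large constant $K$, a small $c>0$ and a small neighborhood,
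$$\tfrac{d}{dt}|y|\le-c|y|\qquad\text{whenever }y\neq0\text{ and }|y|\ge K|z|^2.\tag{8}$$

Let $W=\{|y|\le K|z|^2\}$. A flow that starts outside $Q$ does not reach $Q$ in finite time. On $\partial W\setminus Q$,
$$\tfrac d{dt}\big(|y|-K|z|^2\big)\le-cK|z|^2+O(|z|^4)<0.$$
So a flow that enters $W$ stays there. In $W$ we have $|\dot z|\lesssim|z|^3$. Hence $|z|^{-2}$ grows at most linearly, as required.

Now consider the flows that never enter $W$. By (8) they satisfy $|y(t)|\le|y(0)|e^{-ct}$ and $|z|^2\le|y|/K$. Thus $z(t)\to0$. Given $\varepsilon>0$, we also have $\int_0^\infty|\nu|\,dt\le\varepsilon$ if the initial neighborhood is small enough.

Take two such flows with the same $q(0)$ and $y(0)$, and let $\delta=(\delta q,\delta y,\delta z)$ be their difference. Since $J^{\mathsf T}J$ is positive definite, (7) gives
$$\tfrac d{dt}|\delta|\le C(|\nu_1|+|\nu_2|)|\delta|,\qquad\big|\tfrac d{dt}\delta z\big|\le C(|\nu_1|+|\nu_2|)|\delta|.$$
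The first inequality gives $|\delta(t)|\le e^{2C\varepsilon}|\delta z(0)|$. Since $\delta z(\infty)=0$, the second then gives $|\delta z(0)|\le2C\varepsilon e^{2C\varepsilon}|\delta z(0)|$. For small $\varepsilon$ this forces $\delta z(0)=0$.

The exceptional initial values thus form a Borel set with at most one point over each $(q,y)$. By Fubini's theorem it is null. ∎

**Proof of Theorem 2.4(b) and (c).** Consider flows that stay in a neighborhood where (5) holds. They satisfy
$$-\tfrac d{dt}R=|\nabla R|^2\gtrsim R^{2-1/\kappa},\qquad-\tfrac d{dt}R^{1/(2\kappa)}\gtrsim|\dot\gamma|.$$
Integrating gives, uniformly in the initial value,
$$R(\gamma(t))\lesssim t^{-\frac\kappa{\kappa-1}},\qquad|\gamma(t)-\gamma(\infty)|\lesssim R(\gamma(t))^{\frac1{2\kappa}}\lesssim t^{-\frac1{2\kappa-2}}.\tag{9}$$

For the lower bounds in (b), start at the point $\theta_\varepsilon$ of Lemma 4.2. By the Cauchy–Schwarz inequality, the distance traveled up to time $t$ is at most $\sqrt{tR(\theta_\varepsilon)}\le C\sqrt t\,\varepsilon^\kappa$. Take $\varepsilon=c\,t^{-1/(2\kappa-2)}$ with $c$ small. The distance traveled is then at most $\varepsilon/2$, so $\operatorname{dist}(\gamma(t),Q)\ge\varepsilon/2$. Both lower bounds follow, since $\gamma(\infty)\in Q$ and $R\gtrsim\operatorname{dist}(\cdot,Q)^{2\kappa}$.

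The first claim of (c) is Lemma 5.2. For $\kappa=2$, combine it with (9) and $R\gtrsim|\nu|^4$. ∎

## 6 Conclusion and Discussion

The sample size that almost surely separates a perfect global minimum is the dimension of its moment cone. The codimension bound of [12] is the best bound valid almost everywhere on a whole branch, because of the alternating points. At coherent points, a cluster never costs more than $\binom{d+2}{2}$ samples, however many neurons it contains. Cancellation between output weights of opposite signs is what makes the threshold grow without bound, and it also slows gradient flow.

The assumption $d\ge2$ is needed in Theorem 2.1(b). Take $d=1$, $\sigma=\exp$ and $m_0=2$, with two copies of each target neuron and all output weights positive. Then $N(\theta^*)=6$. Near $\theta^*$, however, $g-f^*$ has at most two negative coefficients. By Descartes' rule it has at most four zeros unless it vanishes identically, so five distinct samples separate.

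Three questions remain. First, for lists that are neither coherent nor alternating, $\dim C(b)$ can be computed by quantifier elimination, but in closed form we have only the bounds of Theorem 2.2. Second, for $m>m_0$ the least sample size that separates $Q_{[0]}$ with positive probability lies between $m_0(d+1)+1$ and $m_0(d+2)$, which determines it only for $m_0=1$. Third, our results are local, and they do not say which sign patterns are reached from a random initialization.
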